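# Sharp Entropy Bounds for Online Learning with Costly Features and Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

In *online probing*, a learner pays for the features it uses and, if it wants feedback, for the loss function. Zolghadr, Bartók, Greiner, György and Szepesvári bounded the regret using a single cover of the comparison class. We determine the best bound that covering numbers can give. With $d$ features, free labels and metric entropy $H$, it is of order
$$\int_0^1\min\Big\{T,\sqrt{\tbinom{d}{\lfloor d/2\rfloor}\,T\,H(\alpha)}\Big\}\,d\alpha$$
for long horizons $T$. This lowers the exponent of $T$ whenever the entropy grows polynomially. For equally priced features, we find the worst-case regret up to universal constants for every horizon, every label price and every entropy function above a floor of order $d$. For arbitrary prices, and entropies that vary with the feature set, a packing program gives the regret within a factor $O(\sqrt d)$ that does not depend on $T$.

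## 1 Introduction

We study the online probing problem of Zolghadr et al. (2013). An adversary fixes inputs $x_1,\dots,x_T\in\mathcal X\subset\mathbb R^d$ and loss functions $\ell_1,\dots,\ell_T$ on a prediction space $\mathcal Y$. In round $t$ the learner selects $S_t\subseteq[d]$, pays $c(S_t)=\sum_{i\in S_t}c_i$, sees these coordinates of $x_t$, and predicts $\hat y_t$. It may then pay $c_{d+1}$ to see $\ell_t$, which we call buying the label. A competitor $f\in\mathcal F$ pays for its *support* $\mathrm s(f)$, the set of features from which its value is computed. The regret is
$$R_T=\sum_{t=1}^T\big(\ell_t(\hat y_t)+c(S_t)+c_{d+1}\mathbb 1\{\text{label bought in round }t\}\big)-\inf_{f\in\mathcal F}\sum_{t=1}^T\big(\ell_t(f(x_t))+c(\mathrm s(f))\big).$$

Medical diagnosis, one of the original motivations, shows why large classes matter. A clinic must learn both which tests to order and how to read them. If the rule for reading them is only known to be smooth or monotone, the comparison class is nonparametric.

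The main general result of Zolghadr et al. (2013, Theorem 2.2) concerns free labels and Lipschitz losses. After normalization, it says that for any $\alpha>0$ one can achieve
$$\mathbb E[R_T]\le C\sqrt{2^d\,T\ln\mathcal N_T(\mathcal F,\alpha)}+T\alpha, \tag{1}$$
where $\mathcal N_T$ is a worst-case empirical covering number. Their accompanying lower bound is $\Omega(\sqrt{WT})$, where
$$W=\binom d{\lfloor d/2\rfloor}.$$
That lower bound does not involve the entropy. Here and below, $C$ is a universal constant that may change between occurrences.

In Section 2 we replace (1) by an entropy integral and prove a matching lower bound. For entropy of order $\alpha^{-p}$, bound (1) gives $T^{(p+1)/(p+2)}$. The correct rate is $\sqrt T$ for $p<2$, $\sqrt T\ln T$ for $p=2$, and $T^{1-1/p}$ for $p>2$. The algorithm also handles classes that have no finite cover.

In Section 3 we allow costly labels and short horizons. With equal feature prices, the better of two simple purchasing strategies is always optimal. With unequal prices we characterize the regret up to a factor $O(\sqrt d)$.

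The upper bounds combine one importance-weighted learner per support through a master algorithm with bonuses. The lower bounds hide a good predictor at many scales at once. All proofs are in the appendix.

### 1.1 Related Work

For a finite class, probing is a feedback-graph problem in the sense of Mannor and Shamir (2011), with independence number at most $W$. The bounds of Alon et al. (2015) therefore already replace $2^d$ by $W$, at the price of further logarithmic factors. Sharper results cover undirected graphs (Eldowa et al., 2023) and disjoint cliques (Chen et al., 2023). Kocák and Carpentier (2023) treat all horizons, up to polylogarithmic factors in the number of actions. Their covering program is the closest precedent for our program in Section 3. Applied to a cover, all of these bounds pay the entropy of the finest scale at the full range of the loss, so they do not improve the exponent in (1).

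With full information, the entropy integral is classical (Rakhlin et al., 2015; Block et al., 2021). Cesa-Bianchi et al. (2017) use chaining with one-sided feedback and obtain rates slower than the full-information ones. Paid feedback for finite classes was studied by Cesa-Bianchi et al. (2005) and Seldin et al. (2014).

Combining importance-weighted learners through negative regret terms or bonuses is due to Agarwal et al. (2017), Foster et al. (2020) and Dann et al. (2023). For fixed $d$, these methods already suggest that the full-information exponent should be attainable. Our contribution is the exact joint dependence on entropy, dimension, horizon and prices, with matching lower bounds.

We also borrow the following tools:

- potentials built from sequential complexities (Rakhlin et al., 2012);
- weighted entropy regularizers (Bubeck et al., 2017);
- exploration chosen by optimization (Lattimore and Szepesvári, 2020);
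- median boosting (Kégl, 2003) and random chains (Lubell, 1966);
- parities that hide unpurchased information (Zolghadr et al., 2013).

## 2 Free-Label Probing

The theorems of this section take $c_{d+1}=0$. The definitions, lemmas and algorithm allow any label price and are reused in Section 3.

### 2.1 The Case of a General Entropy Bound

Losses come from a known family of functions $\mathcal Y\to[0,1]$ that are 1-Lipschitz for a semi-metric $d_{\mathcal Y}$. We assume $c([d])\le1/4$. These are normalizations: for losses in $[0,\ell_{\max}]$, divide losses and prices by $4(c([d])+\ell_{\max})$ and absorb the Lipschitz constant into $d_{\mathcal Y}$. We write $\|c\|_1=c([d])+c_{d+1}$.

Let $\mathcal S$ be a family of $M$ subsets of $[d]$ containing all supports, and let $\mathcal F_s=\{f\in\mathcal F:\mathrm s(f)=s\}$. In upper bounds we discard any $s$ with $\mathcal F_s$ empty.

The covering number $\mathcal N_T(\mathcal G,\alpha)$ is the least size of a set $\mathcal G'$ of predictors such that, for all $x_1,\dots,x_T$ and $f\in\mathcal G$, some $f'\in\mathcal G'$ satisfies
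$$\frac1T\sum_{t=1}^T d_{\mathcal Y}(f(x_t),f'(x_t))\le\alpha .$$
Zolghadr et al. (2013) also penalize features used by $f'$ but not by $f$. Omitting the penalty only weakens the hypothesis of our upper bounds, and the covers in our lower bounds incur no penalty.

An *entropy bound* is a nonincreasing function $H:(0,1]\to[256+2\ln M,\infty)$. Define
$$v_H(n)=\int_0^1\min\Big\{1,\sqrt{H(\alpha)/n}\Big\}\,d\alpha,\qquad n>0 .$$

**Theorem 2.1.** *Let $c_{d+1}=0$, and let $H$ be an entropy bound with $\ln\mathcal N_T(\mathcal F,\cdot)\le H$. There is an algorithm with*
$$\mathbb E[R_T]\le C\,T\,v_H(T/W)=C\int_0^1\min\Big\{T,\sqrt{WTH(\alpha)}\Big\}\,d\alpha .$$

The integral is at most $T\alpha+\sqrt{WTH(\alpha)}$ for every $\alpha$. The floor on $H$ loses nothing relative to (1). Indeed, a cover has at most as many supports as elements, so applying the theorem to the cover itself gives (1) with $W$ in place of $2^d$.

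For large $T$ the two bounds compare as follows, up to constants depending on $p$.

| $H(\alpha)$ | Bound (1), best $\alpha$ | Theorem 2.1 |
|---|---|---|
| $D\ln(e/\alpha)$ | $\sqrt{2^dDT\ln T}$ | $\sqrt{WDT}$ |
| $D\alpha^{-p}$, $0<p<2$ | $(2^dD)^{1/(p+2)}T^{(p+1)/(p+2)}$ | $\sqrt{WDT}$ |
| $D\alpha^{-2}$ | $(2^dD)^{1/4}T^{3/4}$ | $\sqrt{WDT}\,\ln\frac{T}{WD}$ |
| $D\alpha^{-p}$, $p>2$ | $(2^dD)^{1/(p+2)}T^{(p+1)/(p+2)}$ | $(WD)^{1/p}T^{1-1/p}$ |

No entry of the last column can be improved.

**Theorem 2.2.** *Let $\mathcal S$ contain all sets of size $\lfloor d/2\rfloor$, let $H$ be any entropy bound, and let all feature prices be positive. For every $T$ large enough that $Wv_H(T/W)\le\min_{i\le d}c_i$, there is a problem with $\ln\mathcal N_T(\mathcal F,\cdot)\le H$ on which every algorithm has worst-case expected regret at least $Tv_H(T/W)/640$.*

In all our lower bounds, the class and the loss family are part of the construction and may depend on $T$. The learner may predict any point of $\mathcal Y$.

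### 2.2 Classes of Bounded Sequential Complexity

The algorithm uses covers only through sequential Rademacher complexity. For a pair $z=(x,\ell)$ write $z(f)=\ell(f(x))$, and set
$$\mathfrak R_k(\mathcal G)=\sup\ \mathbb E\sup_{f\in\mathcal G}\sum_{i=1}^k\sigma_i z_i(f).$$
The $\sigma_i$ are independent uniform signs. The outer supremum is over predictable sequences, meaning that $z_i$ is a function of $\sigma_1,\dots,\sigma_{i-1}$.

Our covers control only mean absolute error, while chaining needs mean square error. The next lemma shows that this costs nothing. Its multiscale proof is in the spirit of Block et al. (2021).

**Lemma 2.1.** *If $H$ is an entropy bound and $\ln\mathcal N_T(\mathcal G,\cdot)\le H$, then $\mathfrak R_n(\mathcal G)\le Cn\,v_H(n)$ for all integers $1\le n\le T/2$.*

Call $\mathcal G$ *pointwise totally bounded* if $\{f(x):f\in\mathcal G\}$ is totally bounded for each $x$. Finite covering numbers imply this, as constant input sequences show.

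**Lemma 2.2.** *Let $\mathcal G\subseteq\mathcal F_s$ be pointwise totally bounded, with $\mathfrak R_k(\mathcal G)\le\varepsilon k$ for some integer $k\ge1$. There is a randomized learner that uses only the features in $s$ and has the following property. After each prediction it receives a weight $w_t\in\{0\}\cup[1,\infty)$, and its state changes only if $w_t>0$. If $\bar\ell_t$ is the mean of $\ell_t$ under its prediction distribution, then for all sequences and all $f\in\mathcal G$,*
$$\sum_t w_t\big(\bar\ell_t-\ell_t(f(x_t))\big)\le\varepsilon k+9\varepsilon\sum_t w_t^2 .$$

The coefficient of $\sum_t w_t^2$ is the target accuracy $\varepsilon$. This is what lets the gain from chaining survive importance weighting.

#### 2.2.1 ProbeFTRL – A Bonus-based Algorithm

Put $\Lambda=\ln(4M)$. We call $(\varepsilon,\mathbf n)$, with $\varepsilon>0$ and $\mathbf n=(n_s)_{s\in\mathcal S}$, *valid* if every $\mathcal F_s$ is pointwise totally bounded and
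$$\Lambda/\varepsilon^2\le n_s\le T,\qquad \mathfrak R_k(\mathcal F_s)\le\varepsilon k\ \text{ for some integer }1\le k\le n_s .$$

A *purchase rule* assigns to each $A\in\mathcal S$ a distribution over the options "buy $A$ only" and "buy $S$ and the label", for $A\subseteq S\subseteq[d]$. A support $s$ is *observed* if the label and all features in $s$ are bought.

Given a budget $B$, define for $j\ge0$
$$\rho_{s,j}=2^{-j}\varepsilon n_s/B,\qquad \eta_{s,j}=\varepsilon\rho_{s,j},\qquad \Delta(a,b)=a\ln(a/b)-a+b\ge0 .$$

---

**Algorithm 1** ProbeFTRL

**Parameters:** a valid pair $(\varepsilon,\mathbf n)$ and a budget $B\ge\varepsilon T$.

**Initialization:** for each $s$, set the epoch index $j_s=0$ and start the learner of Lemma 2.2 for $\mathcal F_s$.

**For** $t=1,\dots,T$:

1. Let $p_t$ minimize $\langle p,\sum_{u<t}g_u\rangle+\psi_t(p)$ over distributions on $\mathcal S$, where
$$\psi_t(p)=\sum_s\sum_{j=0}^{j_s}\Delta(p_s,4^{-j}/M)/\eta_{s,j}.$$
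2. Choose a purchase rule. For $A\sim p_t$, let $q_{t,s}$ be the probability that $s$ is observed, and let $e_t$ be the expected payment beyond $c(A)$.
3. Draw $A_t\sim p_t$, buy according to the rule, and predict with learner $A_t$.
4. For each $s$:
   - Set $r_{t,s}=\min\{q_{t,s},\rho_{s,j_s}\}$ and $b_{t,s}=\min\{1,\eta_{s,j_s}/r_{t,s}\}$.
   - If $b_{t,s}<1$ and $s$ was observed, set $Z_{t,s}=1/r_{t,s}$ with probability $r_{t,s}/q_{t,s}$. In all other cases set $Z_{t,s}=0$.
   - Give learner $s$ the weight $\rho_{s,j_s}Z_{t,s}$.
   - Set $g_{t,s}=Z_{t,s}L_{t,s}-20b_{t,s}$, where $L_{t,s}$ is $c(s)$ plus the mean loss of learner $s$ in this round.
   - If the sum of $b_{\cdot,s}$ over the current epoch has reached $4^{j_s}B$, increase $j_s$ by one and restart learner $s$.

---

The value $L_{t,s}$ is needed only when $s$ is observed, and it can then be computed.

**Lemma 2.3.** *If $\varepsilon\le1/20$, then for any purchase rules chosen from the past, Algorithm 1 satisfies*
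$$\mathbb E[R_T]\le4B+\mathbb E\sum_{t=1}^T\big(e_t+44\langle p_t,b_t\rangle\big).$$

For Theorem 2.1, the rule is to buy $A_t$ and the free label. The epochs make supports of very small probability harmless. For the remaining supports, the Boolean lattice satisfies a variance bound without the logarithm that general directed graphs require.

**Lemma 2.4.** *Let $p$ be a distribution on the subsets of $[d]$, and let $P_s=\sum_{s'\supseteq s}p_{s'}$. If $\delta\ge1/(4(d+1)^3W)$, then $\sum_{s:p_s>\delta}p_s/P_s\le CW$.*

## 3 Non-Free-Label Probing

Now let $c_{d+1}\ge0$ be arbitrary. Suppose that seeing every support once takes $K$ rounds and an extra payment $\pi$. Balancing accuracy against payment leads to
$$\Psi(K,\pi)=\inf_{0<n\le T/K}\{Tv_H(n)+\pi n\}.$$
Buying only the features used for prediction corresponds to $(K,\pi)=(W,Wc_{d+1})$. Occasionally buying everything corresponds to $(1,\|c\|_1)$. Define
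$$\Phi=\min\{\Psi(W,Wc_{d+1}),\ \Psi(1,\|c\|_1)\}.$$

**Theorem 3.1.** *Let $H$ be an entropy bound with $\ln\mathcal N_T(\mathcal F,\cdot)\le H$. For all prices and all $T$, there is an algorithm with $\mathbb E[R_T]\le C\Phi$.*

For example, take $H(\alpha)=D\alpha^{-p}$ with $p\ne2$, and put $\bar p=\max\{p,2\}$. For fixed $c_{d+1}>0$ and large $T$, $\Phi$ is of order
$$\big(D\min\{Wc_{d+1},\|c\|_1\}\big)^{1/(\bar p+1)}\;T^{\bar p/(\bar p+1)}.$$
Thus the $T^{2/3}$ rate that Zolghadr et al. (2013) proved for finite and linear classes extends to all $p<2$. The next theorem shows that it fails for $p>2$.

**Theorem 3.2.** *Let $\mathcal S$ contain all sets of size $\lfloor d/2\rfloor$, and let $c_1=\dots=c_d$. For every entropy bound $H$, every $c_{d+1}\ge0$ and every $T$, there is a problem with $\ln\mathcal N_T(\mathcal F,\cdot)\le H$ on which every algorithm has worst-case expected regret at least $\Phi/1920$.*

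Finally, we allow unequal prices, any family $\mathcal S$, and a separate entropy bound $H_s$ for each support. The function $v_H$ is continuous, falls from 1 to 0, and is strictly decreasing where it is below 1. So for $0<\varepsilon<1$ there is a unique $n_H(\varepsilon)$ with $v_H(n_H(\varepsilon))=\varepsilon$. Directly from the definition,
$$n_H(\varepsilon)\ge H(1)/\varepsilon^2,\qquad v_H(n/4)\le2v_H(n). \tag{2}$$
Write $\mathbf n(\varepsilon)=(n_{H_s}(\varepsilon))_{s\in\mathcal S}$.

Call $\lambda\in[0,\infty)^{\mathcal S}$ *feasible at level $\varepsilon$* if
$$\sum_{s\in\mathcal S:\,s\subseteq S}\lambda_s\le\varepsilon+c_{d+1}+c(S\setminus A)\qquad\text{whenever }\lambda_A>0\text{ and }A\subseteq S\subseteq[d]. \tag{3}$$
One can read $\lambda_s$ as the value of one observation of $s$. Condition (3) says that no purchase yields more value than its extra cost plus $\varepsilon$. Define
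$$\Gamma(\varepsilon,\mathbf n)=\max_{\lambda\text{ feasible}}\sum_s n_s\lambda_s,\qquad \varepsilon_T=\inf\{\varepsilon\in(0,1):\Gamma(\varepsilon,\mathbf n(\varepsilon))\le\varepsilon T\},$$
with $\inf\emptyset=1$. The maximum is attained, because the feasible set is a finite union of compact polytopes.

**Theorem 3.3.** *Fix $\mathcal S$, entropy bounds $(H_s)$, prices and $T$. Consider the problems with supports in $\mathcal S$ and $\ln\mathcal N_T(\mathcal F_s,\cdot)\le H_s$ for all $s$. Each of them admits an algorithm with*
$$\mathbb E[R_T]\le C\sqrt{\ln(4M)}\;\varepsilon_TT .$$
*On one of them, every algorithm has worst-case expected regret at least $\varepsilon_TT/1280$.*

## 4 Conclusions

The worst-case regret of online probing under an entropy constraint is governed by an entropy integral. Our bounds match up to universal constants for equal feature prices at all horizons and label prices. They also match for arbitrary positive feature prices with free labels at long horizons. In the fully general case a factor $O(\sqrt{\ln(4M)})=O(\sqrt d)$ remains, and we do not know whether it can be removed.

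The lower bounds concern the hardest problem with a given entropy. Particular problems, such as linear prediction with quadratic loss, can be much easier. We make no claim of computational efficiency; Foster et al. (2016) prove hardness for a closely related problem.

# APPENDIX

## A.1 The Algorithm: Proofs of the Lemmas

### A.1.1 Proof of Lemma 2.1

Let $\alpha_i=2^{-i}$, and let $\mathcal C_i$ be an $\alpha_i$-cover with $\ln|\mathcal C_i|\le H(\alpha_i)$. Regard each $f'\in\mathcal C_i$ as the function $z\mapsto z(f')$. Fix $z_1,\dots,z_n$ and $f\in\mathcal G$. The *error* of a function $h$ at $t$ is $|h(z_t)-z_t(f)|$.

*Boosting.* Let $w$ be a distribution on $[n]$. Repeat the $t$-th input $\lceil Tw_t/2\rceil$ times. The resulting sequence has length at most $T/2+n\le T$, and we pad it to length $T$. By the covering property and the Lipschitz condition, some member of $\mathcal C_i$ has $w$-average error at most $2\alpha_i$. Its error exceeds $32\alpha_i$ on a set of weight at most $1/16$.

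Start with weights $1/n$ and choose such a member $r$ times. After each choice, multiply by 16 the weights of the points with error above $32\alpha_i$. The total weight at most doubles in each step. A point multiplied at least $r/2$ times ends with weight at least $4^r/n$. Hence the pointwise median of the $r$ members has error at most $32\alpha_i$ outside a fraction $2^{-r}$ of the points.

*Mean square covers.* Fix $k\ge0$. For $0\le i\le k$, let $u_i$ be such a median with $r=3(k-i+1)$. Put $\tilde u_0=u_0$, and let $\tilde u_i$ be the pointwise projection of $u_i$ onto
$$[\tilde u_{i-1}-96\alpha_i,\ \tilde u_{i-1}+96\alpha_i].$$
Set $h_k=\tilde u_k$.

Call $u_i$ accurate at a point if its error there is at most $32\alpha_i$. The function $u_0$ is always accurate. If $u_0,\dots,u_i$ are accurate at a point, then $\tilde u_i=u_i$ there. If $i$ is the first inaccurate index, the error of $h_k$ is at most $32\alpha_{i-1}+96\sum_{i'\ge i}\alpha_{i'}=256\alpha_i$. So the mean square error of $h_k$ is at most
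$$(32\alpha_k)^2+\sum_{i=1}^k(256\alpha_i)^2\,8^{-(k-i+1)}\le C\alpha_k^2 .$$
Moreover, $h_k$ belongs to a family $\mathcal H_k$ that depends on neither $f$ nor the sequence, with
$$\ln|\mathcal H_k|\le D_k:=\sum_{i=0}^k3(k-i+1)H(\alpha_i).$$

*Chaining.* Let the $z_t$ be predictable. For any function $h$ and $\theta>0$,
$$\mathbb E\exp\sum_t\big(\theta\sigma_th(z_t)-\theta^2h(z_t)^2/2\big)\le1 .$$
Consider a finite family $\mathcal H$ and any path-dependent choice of $h\in\mathcal H$ with $\sum_th(z_t)^2\le na^2$. Summing the last display over $\mathcal H$, applying Jensen's inequality and optimizing $\theta$ gives
$$\mathbb E\sum_t\sigma_th(z_t)\le a\sqrt{2n\ln|\mathcal H|}.$$

Apply this to $h_0$ and to the differences $h_k-h_{k-1}$ for $k\le K$, and bound the remainder by Cauchy–Schwarz. This gives
$$\mathfrak R_n(\mathcal G)\le Cn\alpha_K+C\sum_{k=0}^K\alpha_k\sqrt{nD_k}\le Cn\alpha_K+C\sum_{i=0}^K\alpha_i\sqrt{nH(\alpha_i)} .$$
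The second step uses $\sum_{k\ge i}\alpha_k\sqrt{k-i+1}\le C\alpha_i$.

If $H(1)>n$, then $v_H(n)=1$ and the lemma is trivial. Otherwise let $K$ be the last index with $H(\alpha_K)\le n$, and let $K\to\infty$ if there is no last one. The bound is then at most
$$C\sum_{i\ge0}\alpha_i\min\{n,\sqrt{nH(\alpha_i)}\}\le Cn\,v_H(n),$$
since $H$ is nonincreasing. ∎

### A.1.2 Proof of Lemma 2.2

For bounded $u:\mathcal G\to\mathbb R$ define
$$U(u)=\sup\ \mathbb E\Big[\sup_f\Big\{u(f)+\sum_{i\le\tau}\sigma_iz_i(f)\Big\}-\varepsilon\tau\Big].$$
The outer supremum is over predictable $(z_i)$ and bounded stopping times $\tau\ge0$. Taking $\tau=0$ gives $U(u)\ge\sup u$.

For an upper bound, split time into blocks of length $k$. Condition on the past at the start of a block that begins before $\tau$. By Jensen's inequality, completing the block can only increase the expected supremum of its sum, so this expectation is at most $\varepsilon k$. The expected number of such blocks is at most $1+\mathbb E\tau/k$. Therefore
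$$\sup u\le U(u)\le\sup u+\varepsilon k. \tag{4}$$

The function $U$ is convex and monotone, and $U(u+a)=U(u)+a$ for constants $a$. It is thus 1-Lipschitz in the supremum norm. By the Hahn–Banach theorem it has a subgradient $\mu_u$ at each $u$. Monotonicity and the translation identity show that $\mu_u$ is a positive linear functional with $\mu_u(1)=1$.

Fix $z$ and $w\ge1$. Put $m=\lceil3w^2\rceil\le4w^2$ and $X=\sigma_1+\dots+\sigma_m$. Any strategy in the definition of $U$ can be prefixed by $m$ copies of $z$, so
$$\mathbb E\,U(u+Xz)\le U(u)+\varepsilon m .$$
By Hölder's inequality, $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}\ge\sqrt{m/3}\ge w$. The function $a\mapsto U(u+az)+U(u-az)$ is even and convex. Jensen's inequality therefore gives
$$U(u+wz)+U(u-wz)\le2U(u)+8\varepsilon w^2 .$$
Since $U(u+wz)\ge U(u)+w\mu_u(z)$, we obtain
$$w\mu_u(z)+U(u-wz)\le U(u)+8\varepsilon w^2. \tag{5}$$
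This also holds for $w=0$.

The learner keeps the state $u_t=-\sum_{i<t}w_iz_i$. It partitions $\{f(x_t):f\in\mathcal G\}$ into finitely many cells of diameter at most $\varepsilon$. It then predicts a representative of cell $Q$ with probability $\mu_{u_t}(f\mapsto\mathbb 1\{f(x_t)\in Q\})$. This uses only the features in $s$, and it ensures $\bar\ell_t\le\mu_{u_t}(z_t)+\varepsilon$. To finish, sum (5) over $t$, apply (4) at both ends, and use $w_t\le w_t^2$. ∎

### A.1.3 Proof of Lemma 2.3

Write $j_{t,s}$ for the epoch index in round $t$, and $\mathbb E_t$ for expectation given the earlier rounds. Given those rounds, $p_t$, $b_t$ and $L_{t,s}\in[0,5/4]$ are fixed. If $b_{t,s}=1$ then $Z_{t,s}=0$. Otherwise
$$\mathbb E_tZ_{t,s}=1,\qquad\eta_{s,j_{t,s}}\mathbb E_tZ_{t,s}^2=b_{t,s}. \tag{6}$$
In both cases $L_{t,s}\le\mathbb E_tg_{t,s}+22b_{t,s}$.

*The master.* Let $\bar\eta_{t,s}=(\sum_{j\le j_{t,s}}1/\eta_{s,j})^{-1}$. Then $\bar\eta_{t,s}\le\eta_{s,j_{t,s}}\le\varepsilon$, so $\bar\eta_{t,s}g_{t,s}\ge-1$.

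Let $F_t$ be the objective in step 1, with $\psi_{T+1}=\psi_T$. Its minimizer has positive coordinates, and for every distribution $p$,
$$F_t(p)=F_t(p_t)+\sum_s\Delta(p_s,p_{t,s})/\bar\eta_{t,s}.$$
For scalars with $\eta g\ge-1$,
$$\min_{a\ge0}\{ag+\Delta(a,p)/\eta\}=p(1-e^{-\eta g})/\eta\ge pg-\eta pg^2 .$$
Since $\psi_{t+1}\ge\psi_t$, it follows that
$$\min F_{t+1}\ge\min F_t+\langle p_t,g_t\rangle-\sum_s\bar\eta_{t,s}p_{t,s}g_{t,s}^2 .$$
By (6), $\mathbb E_t[\bar\eta_{t,s}g_{t,s}^2]\le\frac{25}{16}b_{t,s}+400\varepsilon b_{t,s}^2\le22b_{t,s}$. Now telescope, using $\min F_1\ge0$. For every $s$, with $\mathbf 1_s$ the point mass at $s$,
$$\mathbb E\sum_t\langle p_t,L_t\rangle\le\mathbb E\Big[\sum_tZ_{t,s}L_{t,s}-20\sum_tb_{t,s}+\psi_T(\mathbf 1_s)+44\sum_t\langle p_t,b_t\rangle\Big]. \tag{7}$$

Put $J=j_{T,s}$. We have $1/\eta_{s',j}\le2^jB/\Lambda$ for all $s'$. Also $\Delta(0,b)=b$, and $\Delta(1,4^{-j}/M)\le\ln(4^jM)\le2^j\Lambda$. Hence
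$$\psi_T(\mathbf 1_s)\le2B+B\sum_{j\le J}4^j .$$

*The base learner.* Fix $f\in\mathcal F_s$ and put $L_t^f=c(s)+\ell_t(f(x_t))\ge0$. Every nonzero weight is at least 1, because $r_{t,s}\le\rho_{s,j_{t,s}}$. Apply Lemma 2.2 pathwise in epoch $j$, divide by $\rho_{s,j}$, and sum over the epochs:
$$\sum_tZ_{t,s}(L_{t,s}-L_t^f)\le B\sum_{j\le J}2^j+9\sum_t\eta_{s,j_{t,s}}Z_{t,s}^2 .$$
By (6),
$$\mathbb E\sum_tZ_{t,s}L_{t,s}\le\sum_tL_t^f+\mathbb E\Big[B\sum_{j\le J}2^j+9\sum_tb_{t,s}\Big].$$

*Cancellation.* Epochs $0,\dots,J-1$ were completed, so
$$2B+2B\sum_{j\le J}4^j=4B+8\sum_{j<J}4^jB\le4B+8\sum_tb_{t,s}.$$
Substitute these bounds into (7). The coefficient of $\sum_tb_{t,s}$ is $-20+9+8<0$, so this term can be dropped. The algorithm's expected loss plus payment in round $t$ is $\langle p_t,L_t\rangle+e_t$. Taking the supremum over $f$ proves the lemma. ∎

### A.1.4 Proof of Lemma 2.4

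Each term is at most 1, and $2^d\le C\sqrt d\,W$. We may therefore assume that $d$ exceeds a universal constant. Three groups of sets contribute $O(W)$ each:

- the sets with $p_s/P_s\le d^{-1/2}$;
- the sets with $p_s\ge1/W$, of which there are at most $W$;
- the sets with $|s|>3d/4$, of which there are at most $2^de^{-d/8}$ by Hoeffding's inequality.

Let $\mathcal B$ consist of the remaining sets with $p_s>\delta$. Each $s\in\mathcal B$ has $P_s\le\sqrt d/W$. It therefore has at most $4(d+1)^3\sqrt d$ supersets in $\mathcal B$.

Draw a uniformly random maximal chain of subsets of $[d]$. It contains a given $s\in\mathcal B$ with probability at least $1/W$. Condition on this event, and take $s'\in\mathcal B$ with $s'\supseteq s$ and $i=|s'|-|s|\ge4$. Since $d-|s'|\ge d/4$, the chain contains $s'$ with probability
$$\binom{i+d-|s'|}{i}^{-1}\le24\,(4/d)^4 .$$
For large $d$, a union bound shows that with conditional probability at least $1/2$ the chain contains no such $s'$.

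On any chain, at most four members of $\mathcal B$ have no member of $\mathcal B$ four or more levels above them on that chain. Taking expectations gives $|\mathcal B|/(2W)\le4$. ∎

## A.2 Upper Bounds on the Regret

Put $G(\varepsilon)=\min\{W(\varepsilon+c_{d+1}),\ \varepsilon+\|c\|_1\}$, and consider the two conditions

- **(a)** $n_s=n$ for all $s$, and $nG(\varepsilon)\le\varepsilon T$;
- **(b)** $\Gamma(\varepsilon,\mathbf n)\le\varepsilon T$.

Each implies
$$n_s(\varepsilon+c_{d+1})\le\varepsilon T\quad\text{for all }s. \tag{8}$$
For (b), this holds because $(\varepsilon+c_{d+1})\mathbf 1_s$ is feasible.

**Proposition A.1.** *Let $(\varepsilon,\mathbf n)$ be valid. Under (a), some algorithm has $\mathbb E[R_T]\le C\varepsilon T$. Under (b), some algorithm has $\mathbb E[R_T]\le C\sqrt\Lambda\,\varepsilon T$.*

*Proof.* Following any fixed predictor has regret at most $5T/4$, so assume $\varepsilon\le1/20$. We apply Lemma 2.3. Note that $B\ge\varepsilon T\ge1$ and
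$$b_{t,s}\le\varepsilon+\eta_{s,j_{t,s}}/q_{t,s}. \tag{9}$$

*Buying everything.* Suppose (a) holds with $G(\varepsilon)=\varepsilon+\|c\|_1$, and take $B=\varepsilon T$. With probability $\varepsilon/(\varepsilon+\|c\|_1)$ buy all features and the label, and otherwise buy $A_t$ only. Then $e_t\le\varepsilon$, and (9) gives $b_{t,s}\le2\varepsilon$. This settles the case.

*Small probabilities.* Let $\gamma=\varepsilon/(\varepsilon+c_{d+1})$. The two remaining rules satisfy $q_{t,s}\ge\gamma p_{t,s}$. For an integer $J\ge0$ and $\delta=4^{-J}/M$, we claim that this implies
$$\sum_t\langle p_t,b_t\rangle\le B+\varepsilon T+2^{-J}(\varepsilon+c_{d+1})\sum_sn_s+\sum_t\sum_{s:p_{t,s}>\delta}\frac{p_{t,s}\eta_{s,0}}{q_{t,s}}. \tag{10}$$

Over epoch $j$, the $b_{t,s}$ sum to at most $2\cdot4^jB$. So the pairs $(t,s)$ with $p_{t,s}\le\delta$ and $j_{t,s}<J$ contribute at most $\delta M4^JB=B$. For all other pairs use (9), whose first term contributes at most $\varepsilon T$ in total. If $j_{t,s}\ge J$, then
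$$p_{t,s}\eta_{s,j_{t,s}}/q_{t,s}\le2^{-J}\eta_{s,0}/\gamma\le2^{-J}(\varepsilon+c_{d+1})n_s/T .$$
The pairs that remain have $p_{t,s}>\delta$. This proves (10).

*Buying no extra features.* Suppose (a) holds with $G(\varepsilon)=W(\varepsilon+c_{d+1})$, and take $B=\varepsilon T$. Buy $A_t$, and buy the label with probability $\gamma$. Then $e_t\le\varepsilon$ and $q_{t,s}=\gamma\sum_{s'\supseteq s}p_{t,s'}$.

Take $J=\lceil\log_2(d+1)\rceil$. Since $M\le(d+1)W$, the third term of (10) is at most $\varepsilon T$, and $\delta\ge1/(4(d+1)^3W)$. By Lemma 2.4, the last term is at most $CWn(\varepsilon+c_{d+1})\le C\varepsilon T$.

*An optimized rule.* Suppose (b) holds. Take $B=\sqrt\Lambda\,\varepsilon T$ and $J=\lceil\log_2M\rceil$. Then $\delta\ge1/(4M^3)$, and by (8) the third term of (10) is at most $\varepsilon T$.

Fix a round and drop the index $t$. Let $\mathcal P=\{s:p_s>\delta\}$, and consider
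$$V=\min_{\text{rules}}\Big\{e+\sum_{s\in\mathcal P}p_s\eta_{s,0}/q_s\Big\}.$$
We have $a/q=\sup_{\lambda\ge0}(2\sqrt{a\lambda}-\lambda q)$. After this substitution, the objective is continuous and concave in $\lambda$. It is affine in the rule, which ranges over a compact convex set. Sion's minimax theorem gives
$$V=\sup_{\lambda\in[0,\infty)^{\mathcal P}}\Big\{\sum_{s\in\mathcal P}2\sqrt{p_s\eta_{s,0}\lambda_s}-\sum_{A\in\mathcal S}p_A\phi(A)\Big\},$$
where $\lambda$ is extended by zero and
$$\phi(A)=\max\Big\{0,\ \max_{S\supseteq A}\Big[\sum_{s\subseteq S}\lambda_s-c(S\setminus A)-c_{d+1}\Big]\Big\}.$$

For $\theta\ge\varepsilon$, the vector with entries $(\varepsilon/\theta)\lambda_s\mathbb 1\{\phi(s)\le\theta\}$ satisfies (3). With $\nu=\varepsilon/\sqrt\Lambda$, condition (b) therefore gives
$$\sum_{s:\phi(s)\le\theta}\eta_{s,0}\lambda_s\le\theta\nu .$$

Split $\mathcal P$ into $\mathcal P_0=\{\phi\le\varepsilon\}$ and $\mathcal P_i=\{2^{i-1}\varepsilon<\phi\le2^i\varepsilon\}$ for $i\ge1$. By Cauchy–Schwarz, $\mathcal P_0$ contributes at most $2\sqrt{\varepsilon\nu}\le2\varepsilon$. For $i\ge1$, put $a_i=2^i\varepsilon\,p(\mathcal P_i)$. Then $\mathcal P_i$ contributes at most
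$$2\sqrt{a_i\nu}-a_i/2\le2\nu .$$
If $2^i\ge16/\delta$, then either $a_i=0$ or $a_i\ge16\nu$, so the contribution is nonpositive. Hence
$$V\le2\varepsilon+2\nu\log_2(64M^3)\le11\sqrt\Lambda\,\varepsilon .$$

Use a minimizing rule with one change: whenever it would not buy the label, buy the label with probability $\gamma$. This raises $e$ by at most $\varepsilon$, lowers no $q_s$, and ensures $q_s\ge\gamma p_s$. Lemma 2.3 and (10) finish the proof. ∎

**Remark.** Proposition A.1 needs no cover. A binary class of Littlestone dimension $D$ has $\mathfrak R_k\le C\sqrt{Dk}$ under zero-one loss (Alon et al., 2021). With free labels and $T\ge W$, take $n=T/W$ and $\varepsilon=C\sqrt{(D+d)/n}$. This gives regret $O(\sqrt{W(D+d)T})$.

**Corollary A.2.** *Suppose $\ln\mathcal N_T(\mathcal F_s,\cdot)\le H_s$ for entropy bounds $H_s$. Let $0<\varepsilon<1$ and $\mathbf n=\mathbf n(\varepsilon)$. Then both conclusions of Proposition A.1 hold without assuming validity.*

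*Proof.* Assume (a) or (b). By (2) and (8), $\max\{256,\Lambda\}/\varepsilon^2\le n_s\le T$. Take $k=\lfloor n_s/2\rfloor\ge n_s/4$. Lemma 2.1 and (2) give $\mathfrak R_k(\mathcal F_s)\le\varepsilon'k$, where $\varepsilon'=C\varepsilon\ge\varepsilon$. So $(\varepsilon',\mathbf n)$ is valid.

Conditions (a) and (b) persist at $\varepsilon'$, because $G(\varepsilon)/\varepsilon$ and $\Gamma(\varepsilon,\mathbf n)/\varepsilon$ are nonincreasing in $\varepsilon$ for fixed $\mathbf n$. Apply Proposition A.1 to $(\varepsilon',\mathbf n)$. ∎

**Proof of Theorems 2.1 and 3.1.** A cover of $\mathcal F$ covers each $\mathcal F_s$, so we may take $H_s=H$. Let $(K,\pi)$ be either pair in the definition of $\Phi$, and let $0<n\le T/K$. Put $\varepsilon=2(v_H(n)+\pi n/T)$.

If $\varepsilon\ge1$, regret $C\varepsilon T$ is trivial. Otherwise (2) gives $n_H(\varepsilon)\le n/4$, so
$$n_H(\varepsilon)G(\varepsilon)\le\tfrac n4(K\varepsilon+\pi)\le\varepsilon T .$$
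Corollary A.2 gives regret at most $C(Tv_H(n)+\pi n)$. Optimizing over $n$ and the pair proves Theorem 3.1. Theorem 2.1 follows because $\Psi(W,0)=Tv_H(T/W)$. ∎

**Proof of the upper bound in Theorem 3.3.** By (2) and (8), $\varepsilon_T>0$. The case $\varepsilon_T=1$ is trivial. Otherwise some $\varepsilon<\min\{1,2\varepsilon_T\}$ satisfies (b) with $\mathbf n=\mathbf n(\varepsilon)$, and Corollary A.2 applies. ∎

## A.3 Lower Bounds

All three lower bounds follow from one construction.

**Proposition A.3.** *Let $(H_s)_{s\in\mathcal S}$ be entropy bounds. Suppose that $0<\varepsilon<1$ and $\Gamma(\varepsilon,\mathbf n(\varepsilon))\ge\varepsilon T/2$. Then there is a problem with supports in $\mathcal S$ and $\ln\mathcal N_T(\mathcal F_s,\cdot)\le H_s/3$ on which every algorithm has worst-case expected regret at least $\varepsilon T/640$.*

*Proof.* Write $n_s=n_{H_s}(\varepsilon)$. Let $\lambda$ attain $\Gamma$, and let $\mathcal A=\{s:\lambda_s>0\}$.

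*Scales.* For $s\in\mathcal A$ and $i\ge0$, let
$$I_{s,i}=\Big\{\alpha\in(0,1]:2^{-i}\le\min\{1,\sqrt{H_s(\alpha)/n_s}\}<2^{1-i}\Big\}.$$
These intervals partition $(0,1]$ and move to the right as $i$ increases. Only finitely many are nonempty, and $i$ ranges over those from now on. Put
$$h_{s,i}=4^{-i}n_s,\qquad N_{s,i}=\lfloor e^{h_{s,i}/4}\rfloor,\qquad a_{s,i}=|I_{s,i}|/16,\qquad\beta_i=2^{-i}/8 .$$
For $\alpha\in I_{s,i}$ we have $h_{s,i}\le H_s(\alpha)$. We also have $h_{s,i}\ge64$: for $i\ge1$ because $h_{s,i}>H_s(\alpha)/4$, and for $i=0$ by (2). Finally, since $v_{H_s}(n_s)=\varepsilon$,
$$\sum_ia_{s,i}=\frac1{16},\qquad\sum_ia_{s,i}\beta_i\ge\frac{\varepsilon}{256}. \tag{11}$$

*The problem.* Each $s\in\mathcal A$ owns an index $(s,*)$ and indices $(s,i,j)$ for $j\in[N_{s,i}]$. Let $\mathcal I$ be the set of all these indices. Each feature $x_k$ is an element of $\{\pm1\}^{\mathcal I}$, encoded as a real number. For an index $\iota$ owned by $s$, let
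$$\xi_\iota(x)=\prod_{k\in s}x_{k,\iota},$$
where the empty product is 1.

A prediction is a tuple $y=(s,y_*,(j_i,y_i)_i)$, with $s\in\mathcal A$, $j_i\in[N_{s,i}]$, and signs $y_*,y_i$. We say that it *names* $s$ and the indices $(s,i,j_i)$. For $\omega\in\{\pm1\}^{\mathcal I}$ define
$$\ell_\omega(y)=\begin{cases}1,&y_*\ne\omega_{s,*},\\[2pt] \frac5{16}-c(s)-\sum_ia_{s,i}\,y_i\,\omega_{s,i,j_i},&y_*=\omega_{s,*}.\end{cases}$$
These losses lie in $[0,1]$. They are 1-Lipschitz for $d_{\mathcal Y}(y,y')=\max_\omega|\ell_\omega(y)-\ell_\omega(y')|$.

The class $\mathcal F_s$ consists of the predictors
$$f_{s,\mathbf j}(x)=\big(s,\ \xi_{s,*}(x),\ (j_i,\xi_{s,i,j_i}(x))_i\big),\qquad\mathbf j\in\prod_i[N_{s,i}].$$
Each has support exactly $s$.

*Entropy.* Let $\alpha\in I_{s,i}$. Two members of $\mathcal F_s$ that share $j_{i'}$ for all $i'\ge i$ are within $2\sum_{i'<i}a_{s,i'}\le\alpha$ of each other on every input. Hence
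$$\ln\mathcal N_T(\mathcal F_s,\alpha)\le\sum_{i'\ge i}h_{s,i'}/4\le h_{s,i}/3\le H_s(\alpha)/3 .$$

*The adversaries.* Rounds are independent. In each round $x$ is uniform, and independent signs $\zeta_{s,i,j}$ are drawn independently of $x$. The loss is $\ell_\omega$, with
$$\omega_{s,*}=\xi_{s,*}(x),\qquad\omega_{s,i,j}=\xi_{s,i,j}(x)\,\zeta_{s,i,j}.$$
Under $\mathbb P_0$ all signs $\zeta$ are uniform. Under $\mathbb P_{s,\mathbf j}$, the sign $\zeta_{s,i,j_i}$ has mean $\beta_i$ for each $i$, and the others are uniform.

The loss plus cost of $f_{s,\mathbf j}$ is $\frac5{16}-\sum_ia_{s,i}\zeta_{s,i,j_i}$. If $s\not\subseteq S_t$, the coordinates of $\omega$ owned by $s$ are independent uniform signs. They are also independent of $\zeta$, of the purchased features, and of the other coordinates of $\omega$. The learner therefore receives information about $\zeta_{s,\cdot,\cdot}$ only in rounds in which $s$ is observed.

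*The price of observations.* Suppose the prediction in round $t$ names $A$. Let $X_t$ be the payment of that round minus $c(A)$ if $A\subseteq S_t$, and the whole payment otherwise. In the second case $y_*$ is wrong with probability $1/2$, so the expected loss is at least $1/2$.

Condition on the learner's decisions in the round and on everything it saw before making them. Under $\mathbb P_{s,\mathbf j}$, its expected loss plus payment is at least
$$\frac5{16}+X_t-\sum_ia_{s,i}\beta_i\,\mathbb 1\{\hat y_t\text{ names }(s,i,j_i)\}. \tag{12}$$
Under $\mathbb P_0$ the same bound holds without the sum, so $\mathbb E_0R_T\ge\mathbb E_0\sum_tX_t$. If the latter is at least $\varepsilon T$, we are done. Assume otherwise.

By (3), the $\lambda_s$ of the supports observed in round $t$ sum to at most $\varepsilon+X_t$. To see this, use the named set as $A$ if it lies in $S_t$, and any observed member of $\mathcal A$ otherwise. Let $O_s$ count the rounds in which $s$ is observed. Then
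$$\sum_s\lambda_s\mathbb E_0O_s\le2\varepsilon T\le4\sum_s\lambda_sn_s .$$
Fix $s\in\mathcal A$ with $\mathbb E_0O_s\le4n_s$, and put $m=\lceil8n_s\rceil\le9n_s$. By Markov's inequality, $\mathbb P_0(O_s\ge m)\le1/2$.

*Change of measure.* The learner's view can be generated by drawing the table $\zeta_{s,\cdot,\cdot}$ only when $s$ is observed, from an i.i.d. list $\zeta^{(1)},\zeta^{(2)},\dots$. Consider the $\sigma$-field generated by the first $m$ tables and all the randomness outside this list. It contains the events $\{O_s\ge m\}$ and $\{O_s<m,\ \hat y_t\text{ names }(s,i,j)\}$. On this $\sigma$-field, $\mathbb P_{s,\mathbf j}$ has density $\prod_iQ_{i,j_i}$ with respect to $\mathbb P_0$, where
$$Q_{i,j}=\prod_{u=1}^m\big(1+\beta_i\zeta^{(u)}_{i,j}\big).$$
Under $\mathbb P_0$ the $Q_{i,j}$ are independent, with mean 1 and second moment $(1+\beta_i^2)^m$. Put
$$\chi_i=(1+\beta_i^2)^m/N_{s,i}\le2e^{9h_{s,i}/64-h_{s,i}/4}=2e^{-7h_{s,i}/64}.$$
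The $h_{s,i}$ are at least 64 and differ by factors of at least 4. Hence $\sum_i\chi_i<0.002$.

Draw $\mathbf j$ uniformly, and let $\bar{\mathbb P}$ be the joint law of $\mathbf j$ and the game. Let $\bar Q_i$ be the average of $Q_{i,j}$ over $j$. The mixture density $\prod_i\bar Q_i$ has mean 1 and variance at most $\prod_i(1+\chi_i)-1<0.0025$. Thus
$$\bar{\mathbb P}(O_s\ge m)\le0.55 .$$
A prediction names at most one index at scale $i$. By independence across scales,
$$\bar{\mathbb P}\big(O_s<m,\ \hat y_t\text{ names }(s,i,j_i)\big)\le\mathbb E_0\Big[\frac{\max_jQ_{i,j}}{N_{s,i}}\prod_{i'\ne i}\bar Q_{i'}\Big]\le\frac{(\sum_j\mathbb E_0Q_{i,j}^2)^{1/2}}{N_{s,i}}=\sqrt{\chi_i}<0.05 .$$

Each indicator in (12) therefore has mean at most $0.6$. Comparing with $f_{s,\mathbf j}$ and using (11), the expected regret under $\bar{\mathbb P}$ is at least
$$0.4\,T\sum_ia_{s,i}\beta_i\ge\varepsilon T/640 .$$
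Some fixed sequence attains at least this average. ∎

When all $H_s$ equal $H$, the union of the covers gives $\ln\mathcal N_T(\mathcal F,\cdot)\le\ln M+H/3\le H$, as Theorems 2.2 and 3.2 require. In the next two proofs, $k=\lfloor d/2\rfloor$.

**Proof of Theorem 2.2.** Take $\varepsilon=v_H(T/W)\le1/4$, so that $n_H(\varepsilon)=T/W$. Set $\lambda_s=\varepsilon$ for $|s|=k$ and $\lambda_s=0$ otherwise. If $S=A$, the left side of (3) is $\varepsilon$. If $S\ne A$, it is at most $W\varepsilon\le c(S\setminus A)$. Hence $\lambda$ is feasible, $\Gamma\ge\varepsilon T$, and Proposition A.3 applies. ∎

**Proof of Theorem 3.2.** We have $0<\Phi\le T$. Put $\varepsilon=\Phi/(3T)$ and $n=n_H(\varepsilon)$. Both pairs $(K,\pi)$ satisfy $n(K\varepsilon+\pi)>\varepsilon T$. Otherwise we would have $n\le T/K$ and $\Psi(K,\pi)\le2\varepsilon T<\Phi$. Thus $nG(\varepsilon)>\varepsilon T$.

Set $\lambda_s=G(\varepsilon)/(2W)$ for $|s|=k$ and $\lambda_s=0$ otherwise. Let $|S|=k+j$ and $\theta=j/(d-k)\le2j/d$. Since $\binom{k+j}k$ is convex in $j$, it is at most $1-\theta+\theta W$. The left side of (3) is therefore at most
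$$\tfrac12\big[(1-\theta)(\varepsilon+c_{d+1})+\theta(\varepsilon+\|c\|_1)\big]\le\varepsilon+c_{d+1}+\tfrac jd\,c([d]).$$
For equal prices, the last expression is the right side of (3). Hence $\Gamma\ge nG(\varepsilon)/2\ge\varepsilon T/2$, and Proposition A.3 gives regret at least $\varepsilon T/640=\Phi/1920$. ∎

**Proof of the lower bound in Theorem 3.3.** Take $\varepsilon=\varepsilon_T/2$. By the definition of $\varepsilon_T$, we have $\Gamma(\varepsilon,\mathbf n(\varepsilon))>\varepsilon T$. Proposition A.3 gives regret at least $\varepsilon_TT/1280$. ∎
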